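\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\I}{\sqrt{-1}\,}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\sing}{sing}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\curl}{curl}

\title{Accumulation of singular points of multiple-valued Dirichlet minimizing maps as the number of values grows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns $Q$-valued Dirichlet minimizing maps from the
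three-dimensional ball into $\Sp^2$. For each $Q$ their discontinuities
are isolated. We show that the quantitative form of this codimension
three estimate cannot hold uniformly in $Q$. For every $\epsilon>0$ and
all large $Q$, there is a minimizer whose interior and boundary energies
are at most $8\pi+\epsilon$ and which has at least $Q^{1/8}/5$
discontinuities. As $Q\to\infty$, the discontinuities can fill any
finite union of parallel chords at an energy cost of $4\pi$ per unit
length. For discontinuities of nonzero degree we prove that this cost is
the least possible, and that a codimension two estimate holds with a
constant independent of $Q$. For maps that are only stationary, any
finite set of discontinuities occurs with arbitrarily small energy once
$Q$ is large enough.
\end{abstract}

\tableofcontents

\section{Introduction}

The size of the singular set is one of the basic questions about energy
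minimizing maps. Schoen and Uhlenbeck \cite{SU} proved that it has
codimension at least three. For maps from a three-dimensional domain
into $\Sp^2$ much more is known. Brezis, Coron and Lieb \cite{BCL} showed
that every singular point is modelled on $x/|x|$, which has energy $8\pi$
in the unit ball $B_1$. Hardt and Lin \cite{HL} found boundary data of
degree zero that force any given number of singular points. Almgren and
Lieb then showed that each of these points has a definite cost (see
\cite{MMS} for extensions).

\begin{theorem}[\cite{AL}]\label{t:AL}
There is a constant $C$ such that every energy minimizing map
$v:B_1\subset\R^3\to\Sp^2$ with boundary data
$\varphi\in W^{1,2}(\partial B_1,\Sp^2)$ has at most
$C\int_{\partial B_1}|D\varphi|^2$ singular points.
\end{theorem}

The same questions can be asked about the $Q$-valued maps of Almgren
\cite{A}. For such a map $v$, we write $\sing v$ for the set of points
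that have no neighborhood in which $v$ is continuous. Branch points at
which $v$ is continuous are not counted; for bounds on the number of
those in the plane, see \cite{GS}. Part (1) of the next theorem is due to
Zhu \cite{Z} for spheres and to Hirsch \cite{H} for general targets.
Part (2) is due to Hirsch, Stuvard and Valtorta.

\begin{theorem}[\cite{Z}, \cite{H}, {\cite[Theorem 0.2]{HSV}}]\label{t:known}
Let $v$ be a $Q$-valued Dirichlet minimizing map from $B_1\subset\R^m$
into a compact manifold $\mathcal N$, with energy at most $\Lambda$.
\begin{enumerate}
\item[(1)] $v$ is locally H\"older continuous off $\sing v$, and
$\dim\sing v\le m-3$.
\item[(2)] For $0<r\le1/2$, the $r$-neighborhood of $\sing v\cap B_{1/2}$
has volume at most $C(m,\mathcal N,Q,\Lambda)\,r^3$.
\end{enumerate}
In particular, $\sing v$ is locally finite when $m=3$.
\end{theorem}

Zhu's proof has two steps. A small energy theorem gives
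$\Ha^{m-2}(\sing v)=0$, and dimension reduction gives codimension three.
He asks whether the result is optimal. For the target $\Sp^2$ the
dimension cannot be lowered, because of $x/|x|$. One may still hope to
remove the dependence on $Q$. A sum of $Q$ single-valued minimizers, for
instance, obeys Theorem \ref{t:AL} with the same constant for every $Q$.

We show that this hope fails: uniformly in $Q$, nothing better than
codimension two is true. From now on $B_1\subset\R^3$ unless we say
otherwise. Each singular point of a minimizer into $\Sp^2$ has an integer
\emph{degree}, obtained by summing over the sheets (Section 3). A
\emph{chord} is a nonempty intersection of a line with the open ball
$B_1$. Our main result is the following.

\begin{theorem}\label{t:main}
Let $K$ be a union of $M$ parallel chords and let $\epsilon>0$. There is
$N_0=N_0(K,\epsilon)$ with the following property. For all integers
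$N\ge N_0$ and $Q\ge2MN^8$, there is $u\in W^{1,2}(B_1,\A_Q(\Sp^2))$ such
that every Dirichlet minimizing map $v$ with the same trace as $u$
satisfies:
\begin{enumerate}
\item[(1)] $\Dir(v;B_1)\le4\pi\Ha^1(K)+\epsilon$;
\item[(2)] every ball $B_{2/N}(x)\subset B_1$ with $x\in K$ contains a
singular point of $v$ of positive degree and one of negative degree.
\end{enumerate}
\end{theorem}

If $K$ is a diameter, then $4\pi\Ha^1(K)=8\pi$. So slightly more than the
energy of the single singularity $x/|x|$ is enough for arbitrarily many.

\begin{corollary}\label{c:count}
Let $\epsilon>0$. For all sufficiently large $Q$ there is a Dirichlet
minimizing map $v:B_1\to\A_Q(\Sp^2)$, with trace
$\varphi\in W^{1,2}(\partial B_1,\A_Q(\Sp^2))$, such that
$$\Dir(v;B_1)\le8\pi+\epsilon,\qquad
\int_{\partial B_1}|D\varphi|^2\le8\pi+\epsilon,\qquad
\#(\sing v\cap B_{1/2})\ge\tfrac15Q^{1/8}.$$
For each $m\ge3$ there are $\Lambda(m)$ and $c(m)>0$ such that the best
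constant in Theorem \ref{t:known}(2), for $\mathcal N=\Sp^2$ and
$\Lambda=\Lambda(m)$, is at least $c(m)Q^{1/8}$ for large $Q$.
\end{corollary}

Thus Theorem \ref{t:AL} has no $Q$-valued version with a constant
independent of $Q$. For the set $\sing^*v$ of singular points of nonzero
degree, the examples are extremal.

\begin{theorem}\label{t:uniform}
\begin{enumerate}
\item[(1)] Let $v:B_1\to\A_Q(\Sp^2)$ be Dirichlet minimizing and let
$0<r\le1/2$. The $r$-neighborhood of $\sing^*v\cap B_{1/2}$ has volume at
most $\frac92r^2\Dir(v;B_1)$.
\item[(2)] Let $v_j:B_1\to\A_{Q_j}(\Sp^2)$ be Dirichlet minimizing, with
arbitrary $Q_j$, and let
$K_\infty=\{x\in B_1:\dist(x,\sing^*v_j)\to0\}$. Then
$$4\pi\Ha^1(K_\infty)\le\liminf_{j\to\infty}\Dir(v_j;B_1).$$
\item[(3)] In (1), the bound cannot be replaced by $Cr^s$ with $s>2$ and
$C$ depending only on an upper bound for the energy. In (2), every finite
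union of parallel chords is the set $K_\infty$ of a sequence for which
equality holds.
\end{enumerate}
\end{theorem}

Zhu also raises the question of regularity for stationary maps. For
Euclidean targets, H\"older continuity has recently been proved by Lee
\cite{Lee}. For spheres, we show that a small energy theorem for
stationary maps cannot have a threshold independent of $Q$.

\begin{theorem}\label{t:stat}
Let $F\subset B_1$ be finite, $n\ge2$ and $\epsilon>0$. For all
sufficiently large $Q$ there is a stationary map
$v\in W^{1,2}(B_1,\A_Q(\Sp^{n-1}))$ with $\Dir(v;B_1)<\epsilon$ and
$\sing v=F$.
\end{theorem}

The idea behind Theorem \ref{t:main} is the following. We cut $\Sp^2$
into two large caps and a thin zone between them, and give each piece a
direction in $\R^3$. These directions calibrate a zigzag with a
transversal ray attached at every corner. When $Q$ is large, we can build
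a map whose preimages of points follow this network, so that the map is
almost calibrated. A minimizer with the same boundary values is then
almost calibrated too, and this forces a singular point near every
corner. The rays cost very little energy, because the zone is thin.

Several of the tools are borrowed. The Jacobian vector field and its
divergence come from \cite{BCL}, and bounding the energy by the lengths
of preimages comes from Almgren, Browder and Lieb \cite{ABL}. Our
calibration is a piecewise constant relative of Lin's null Lagrangian
\cite{L}. It also resembles the calibrations of networks in
\cite{LM,MM}. The comparison map is the zero set of a random polynomial,
and its energy is computed by the Kac--Rice method (see \cite{EK}). The
use of an elliptic function in Theorem \ref{t:stat} follows the
torus-valued example in \cite[Section 8]{HSV}.

Some questions are left open. We do not claim that the exponent $1/8$ is
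optimal. We do not know whether Theorem \ref{t:uniform} remains true when
singular points of degree zero are included. Finally, our method detects
singularities by their degree, so it says nothing about minimizers into
spheres of dimension three or more.

\section{Preliminaries}

We follow the notation of \cite{DS1}. The space $\A_Q(\Sp^2)$ consists of
the unordered $Q$-tuples of points of $\Sp^2\subset\R^3$. A map
$v=\sum_l[[v_l]]$ in $W^{1,2}(\Omega,\A_Q(\Sp^2))$ has an approximate
differential $\sum_l[[Dv_l]]$ almost everywhere, and
$\Dir(v;\Omega)=\int_\Omega|Dv|^2=\int_\Omega\sum_l|Dv_l|^2$. We call $v$
\emph{Dirichlet minimizing} in a ball if it has least energy among the
maps of this class with the same trace. The direct method gives a
minimizer with the trace of any map in the class.

Almgren's map $\xi$ is a bi-Lipschitz embedding of $\A_Q(\R^3)$ onto a
Lipschitz retract of a Euclidean space, and $v$ is in $W^{1,2}$ exactly
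when $\xi\circ v$ is \cite[Chapter 2]{DS1}. So Sobolev maps can be glued
along a sphere and restricted to almost every sphere. Apply the usual
Lipschitz truncation \cite[\S6.6.3]{EG} to $\xi\circ v$ and then retract.
On any smooth $\Omega'\Subset\Omega$ this gives maps
$v^\lambda:\Omega'\to\A_Q(\R^3)$ with
\begin{equation}\label{e:trunc}
\operatorname{Lip}(v^\lambda)\le C\lambda,\qquad
\lambda^2\,|\{v^\lambda\ne v\}|\to0\quad\text{as }\lambda\to\infty.
\end{equation}
A Lipschitz $Q$-valued map splits into single-valued Lipschitz maps on
countably many measurable pieces \cite[Lemma 1.1]{DS2}. Hence the area
formula can be applied sheet by sheet.

Besides Theorem \ref{t:known}, we use the following two results.

\begin{theorem}[{\cite[Theorem 2.1]{DS2}}]\label{t:stokes}
The graph of a Lipschitz map $f:\Omega\subset\R^3\to\A_Q(\R^3)$ has no
boundary in $\Omega\times\R^3$. In particular,
$\int_\Omega\sum_l d\phi\wedge f_l^*d\alpha=0$ for every
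$\phi\in C_c^\infty(\Omega)$ and every smooth compactly supported
$1$-form $\alpha$ on $\R^3$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 9.1]{Z}}, {\cite[(2.9)]{H}}]\label{t:mono}
If $v$ is Dirichlet minimizing in $B_1$ and $a\in B_1$, then
$r^{-1}\Dir(v;B_r(a))$ is nondecreasing for $0<r\le1-|a|$.
\end{theorem}

\section{Degree of a Singular Point}

Let $\omega$ be the area form of $\Sp^2$. For a linear map
$L:\R^3\to T_y\Sp^2$, define $J(L)\in\R^3$ by
$J(L)\cdot(a\times b)=\omega(La,Lb)$. Then $|J(L)|\le\frac12|L|^2$.

\begin{definition}
For $v\in W^{1,2}(\Omega,\A_Q(\Sp^2))$ and a bounded Borel function $h$
on $\Sp^2$, put
$$J_h(v)=\sum_l h(v_l)\,J(Dv_l)\in L^1(\Omega,\R^3).$$
\end{definition}

\begin{lemma}\label{l:charge}
There is a distribution $\nu_v$ on $\Omega$ with the following
properties.
\begin{enumerate}
\item[(1)] $\Div J_h(v)=(\int h\,\omega)\,\nu_v$ for every bounded Borel
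function $h$.
\item[(2)] $\nu_v=0$ in every open set where $v$ is continuous.
\item[(3)] Suppose $v$ is continuous in $B_R(a)\setminus\{a\}$, where
$B_R(a)\subset\Omega$. Then $\nu_v=d\,\delta_a$ in $B_R(a)$ for an integer
$d$. For almost every $r<R$ and all continuous $h$,
\begin{equation}\label{e:flux}
\int_{\partial B_r(a)}J_h(v)\cdot\mathbf n=d\int h\,\omega,
\end{equation}
where $\mathbf n$ is the outer normal.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) It is enough to show that $\Div J_h(v)=0$ when $h$ has mean zero. If
$h$ is smooth, write $h\omega=d\alpha$ and extend $\alpha$ to a compactly
supported form on $\R^3$. Apply Theorem \ref{t:stokes} to $v^\lambda$.
The integrand is quadratic in the differential, so \eqref{e:trunc} lets
us pass to the limit. This gives $\int\nabla\phi\cdot J_h(v)=0$. The
class of functions $h$ for which the claim holds after subtracting the
mean is closed under bounded pointwise convergence. It therefore contains
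all bounded Borel functions.

(2) Near a point of continuity, the values of $v$ omit some disc in
$\Sp^2$. Apply (1) with $h$ the indicator function of that disc.

(3) Let $\eta_r$ be a cutoff function for $B_r(a)$, equal to $1$ near
$a$, with $|\nabla\eta_r|\le C/r$. By (2), $d=\nu_v(\eta_r)$ does not
depend on $r$, and for a test function $\phi$ on $B_R(a)$,
$$\nu_v(\phi)=d\,\phi(a)+\nu_v\big((\phi-\phi(a))\eta_r\big).$$
The last term is at most $C\int_{B_r(a)}|Dv|^2$ in absolute value, which
tends to $0$. So $\nu_v=d\,\delta_a$. Radial test functions give
\eqref{e:flux} for almost every $r$, first for a countable dense set of
continuous $h$ and then for all of them. By the area formula, the left
side of \eqref{e:flux} equals $\int h\,n_r\,\omega$, where $n_r(y)$ is the
signed number of times that $y$ is attained on $\partial B_r(a)$. Hence
$n_r=d$ almost everywhere, and $d$ is an integer.
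\end{proof}

We call $d$ the \emph{degree} $\deg(v,a)$. If $v$ is Dirichlet minimizing
in $B_1$, then Theorem \ref{t:known} and Lemma \ref{l:charge} give
\begin{equation}\label{e:atoms}
\nu_v=\sum_{a\in\sing v}\deg(v,a)\,\delta_a\quad\text{in }B_1,
\end{equation}
and the sum is locally finite.

\begin{lemma}\label{l:density}
If $v$ is Dirichlet minimizing in $B_1$ and $a\in\sing^*v$, then
$\Dir(v;B_r(a))\ge8\pi r$ for $0<r\le1-|a|$.
\end{lemma}

\begin{proof}
Taking $h=1$ in \eqref{e:flux} gives
$\int_{\partial B_r(a)}|Dv|^2\ge8\pi$ for almost every small $r$.
Integrate in $r$ and apply Theorem \ref{t:mono}.
\end{proof}

\section{A Calibration with Three Directions}

In Sections 4--6, $N$ is a large integer and
$$\ell=N^{-1},\qquad\theta=N^{-7/4},\qquad k=N^8.$$
Constants $C$ and $c$ may depend on the set $K$ of Theorem \ref{t:main},
but not on $N$ or $Q$.

Identify $\Sp^2$ with the Riemann sphere by a positively oriented
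stereographic coordinate $\zeta$, and put $\tau=\log|\zeta|$. Then
$$\omega=\kappa\,d^2\zeta=(\cosh\tau)^{-2}\,d\tau\,d\arg\zeta,\qquad
\kappa=4(1+|\zeta|^2)^{-2}.$$
Define $\beta>0$ by $\tanh\beta=\sin\theta/(1+\sin\theta)$. Consider the
three zones
$$Z_0=\{\tau<-\beta\},\qquad Z_1=\{|\tau|\le\beta\},\qquad
Z_2=\{\tau>\beta\}$$
and the three unit vectors
$$d_0=(\cos\theta,-\sin\theta,0),\qquad d_1=(0,1,0),\qquad
d_2=(-\cos\theta,-\sin\theta,0).$$
The areas of the zones are $|Z_0|=|Z_2|=2\pi/(1+\sin\theta)$ and
$|Z_1|=2|Z_0|\sin\theta$. Therefore
\begin{equation}\label{e:balance}
|Z_0|\,d_0+|Z_1|\,d_1+|Z_2|\,d_2=0.
\end{equation}

\begin{definition}
For $v\in W^{1,2}(\Omega,\A_Q(\Sp^2))$ and $i=0,1,2$, put
$$E_i(v)=\sum_l\mathbf 1_{Z_i}(v_l)|Dv_l|^2,\qquad
J_i(v)=J_{\mathbf 1_{Z_i}}(v),\qquad
q_i(v)=E_i(v)-2d_i\cdot J_i(v).$$
We call $q=q_0+q_1+q_2$ the \emph{defect}, and we write $E'=E_0+E_2$.
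\end{definition}

Complete $d_i$ to a positive orthonormal frame $(d_i',d_i'',d_i)$.
Suppose that $L$ is given in the coordinate $\zeta$ by the complex
gradient $G\in\mathbb C^3$. Then $|L|^2=\kappa|G|^2$, and expanding the
square below gives
\begin{equation}\label{e:form}
|L|^2-2d_i\cdot J(L)=\kappa\,\fq_i(G),\qquad
\fq_i(G)=|G\cdot d_i|^2+|G\cdot(d_i'+\I d_i'')|^2.
\end{equation}
The dot product here is complex bilinear. We have
$0\le\fq_i(G)\le2|G|^2$, so $q_i\ge0$. The component of $J(L)$ normal to
$d_i$ has length at most $|L||Ld_i|\le|L|(\kappa\fq_i(G))^{1/2}$. Summing
over the sheets and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{e:tilt}
\big|J_i(v)-\tfrac12E_i(v)\,d_i\big|\le2\big(q_i(v)E_i(v)\big)^{1/2}.
\end{equation}

\begin{lemma}\label{l:calib}
Let $u\in W^{1,2}(B_2,\A_Q(\Sp^2))$. Let $v$ be Dirichlet minimizing in
$B_1$ with the trace of $u$, and extend $v$ by $u$ outside $B_1$. The
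three fields
$$W_i=\frac{J_i(v)-J_i(u)}{|Z_i|}$$
vanish outside $B_1$ and have the same divergence $\nu=\nu_v-\nu_u$.
Moreover,
$$\int_{B_1}q(v)\le\int_{B_1}q(u).$$
\end{lemma}

\begin{proof}
The first statement follows from Lemma \ref{l:charge}(1). Since $W_i$ has
compact support, $\nu(\phi)=-\int\nabla\phi\cdot W_i$ for every smooth
$\phi$. By \eqref{e:balance},
$$\sum_i\int d_i\cdot\big(J_i(v)-J_i(u)\big)
=-\nu\Big(\sum_i|Z_i|\,d_i\cdot x\Big)=0.$$
Hence $\int_{B_1}(q(v)-q(u))=\Dir(v;B_1)-\Dir(u;B_1)\le0$.
\end{proof}

\section{The Comparison Map}

\subsection{The Network}

For $|n|\le4N$ define the \emph{vertices}
$$a_n=(n\ell,0,0)\quad(n\text{ even}),\qquad
a_n=(n\ell,-\ell\tan\theta,0)\quad(n\text{ odd}).$$
We join them by three families of \emph{edges}.
\begin{itemize}
\item $T_0$ consists of the segments from $a_n$ to $a_{n+1}$ for even
$n<4N$, and the ray $a_{4N}+[0,\infty)d_0$.
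\item $T_2$ consists of the segments from $a_n$ to $a_{n-1}$ for even
$n>-4N$, and the ray $a_{-4N}+[0,\infty)d_2$.
\item $T_1$ consists of the rays $a_n+(-1)^n[0,\infty)d_1$.
\end{itemize}
The edges of $T_i$ are parallel to $d_i$, and we orient them by $d_i$.
Exactly one edge of each $T_i$ starts at each even vertex, and exactly
one ends at each odd vertex. Two edges with a common vertex make an angle
larger than $\pi/2$. Any other two edges have projections on the
$x_1$-axis at distance at least $\ell$. Let $T$ be the union of all the
edges.

For an edge $\sigma$ of $T_i$, choose $a\in\sigma$ and put
$z_\sigma(x)=(x-a)\cdot(d_i'+\I d_i'')$. Then $|z_\sigma|$ is the distance
to the line containing $\sigma$, and
\begin{equation}\label{e:null}
|\nabla z_\sigma|^2=2,\qquad\fq_i(\nabla z_\sigma)=0.
\end{equation}
Suppose the orthogonal projection of $x$ on this line lies in the
interior of $\sigma$. Let $s_\sigma(x)$ be the minimum of $\ell$ and the
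distance from the projection to the endpoints of $\sigma$. The
\emph{tube} $U_\sigma$ is the set of such $x$ with
$|z_\sigma|<s_\sigma/10$. The closures of different tubes meet only at
vertices. Define
$$m_i=10|z_\sigma|/s_\sigma\ \text{ in }U_\sigma\text{ for each edge }
\sigma\text{ of }T_i,\qquad m_i=1\ \text{ elsewhere}.$$
These functions will be the moduli of our coefficients.

The phases come from the Biot--Savart field of an edge $\sigma$ of $T_i$,
\begin{equation}\label{e:BS}
b_\sigma(x)=\frac12\int_\sigma\frac{d_i\times(x-y)}{|x-y|^3}\,d\Ha^1(y)
=\frac{\cos\alpha^--\cos\alpha^+}{2}\,\nabla\arg z_\sigma.
\end{equation}
Here $\alpha^-$ and $\alpha^+$ are the angles between $d_i$ and the
vectors $x-a^-$ and $x-a^+$, where $a^-$ and $a^+$ are the initial and
terminal points of $\sigma$. We take $\alpha^-=0$, or $\alpha^+=\pi$, when
the corresponding point is at infinity. It is classical that
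$$\curl b_\sigma=2\pi d_i\,\Ha^1|_\sigma
-\frac{x-a^-}{2|x-a^-|^3}+\frac{x-a^+}{2|x-a^+|^3},$$
where the term for an endpoint at infinity is omitted.

Let $b_i$ be the sum of the $b_\sigma$ over the edges of $T_i$. The
endpoint terms in $\curl b_i$ are the same for $i=0,1,2$. Hence $b_i-b_1$
is curl free off $T$, and its periods lie in $2\pi\mathbb Z$. So there
are smooth functions $\gamma_i:\R^3\setminus T\to\Sp^1\subset\mathbb C$,
with $\gamma_1=1$, such that $\nabla\gamma_i=\I(b_i-b_1)\gamma_i$. Put
$$f_i=m_i\gamma_i,\qquad G_i=\nabla\log m_i+\I b_i.$$
Then $\nabla f_i/f_i-\nabla f_j/f_j=G_i-G_j$ almost everywhere. Finally,
let $\varrho(x)=\min\{\ell,\min_n|x-a_n|\}$.

\begin{lemma}\label{l:coef}
\begin{enumerate}
\item[(1)] The map $[f_0:f_1:f_2]$ extends to a locally Lipschitz map
from the complement of the vertices into $\mathbb{CP}^2$.
\item[(2)] There is a function $R$ with $\int_{B_3}R^2\le CN^2\log^2N$
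such that, almost everywhere in $B_3$,
$$|G_i-\nabla z_\sigma/z_\sigma|\le R\ \text{ in }U_\sigma
\text{ if $\sigma$ is an edge of }T_i,$$
and $|G_i|\le R$ outside the tubes of $T_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{e:BS}, $b_\sigma-\nabla\arg z_\sigma$ is smooth near each
interior point of $\sigma$. Suppose $\sigma$ is an edge of $T_0$. Near
such a point, $f_0$ equals $10z_\sigma/s_\sigma$ times a smooth unimodular
function, while $f_1$ and $f_2$ are smooth and unimodular. The case of
$T_2$ is the same. For an edge of $T_1$, the same description holds after
all three functions are multiplied by $z_\sigma/|z_\sigma|$.

(2) In $U_\sigma$ we have $\varrho\le s_\sigma+|z_\sigma|\le2s_\sigma$ and
$|\nabla s_\sigma|\le1$. Also, $1-\cos\alpha^-$ and $1+\cos\alpha^+$ are
at most $|z_\sigma|^2/s_\sigma^2$. So if $\sigma$ is an edge of $T_i$,
$$\big|\nabla\log m_i+\I b_\sigma-\nabla z_\sigma/z_\sigma\big|
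\le C/\varrho\quad\text{in }U_\sigma.$$
For any edge, the integral in \eqref{e:BS} gives
$|b_\sigma(x)|\le C/\dist(x,\sigma)$. If $x\notin U_\sigma$, then
$\dist(x,\sigma)\ge\varrho(x)/11$. There are at most $CN$ edges, and for
$t\ge1$ at most $Ct$ of them come within distance $t\ell$ of $x$. Hence
$$\sum_{\sigma:\,x\notin U_\sigma}|b_\sigma(x)|
\le\frac C\varrho+\frac{C\log N}{\ell}\le\frac{C\log N}{\varrho}.$$
We may therefore take $R=C(\log N)/\varrho$, since
$\int_{B_3}\varrho^{-2}\le CN^2$.
\end{proof}

\subsection{Zeros of a Random Polynomial}

Let $g=(g_0,g_1,g_2)$ be independent standard complex Gaussian variables,
and write $\Ex$ for the expectation. Put
$$F(x,\zeta)=g_0f_0(x)+g_1e^{k\beta}f_1(x)\,\zeta^k+g_2f_2(x)\,\zeta^{2k}.$$
Let $u^g(x)=\sum_{l=1}^{2k}[[\zeta_l(x)]]$ be the zeros of $F(x,\cdot)$ on
the Riemann sphere, counted with multiplicity. By Lemma
\ref{l:coef}(1), $u^g$ is almost surely continuous away from the
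vertices. Outside the closed set
$$\Gamma^g=T\cup\{|g_1|^2e^{2k\beta}m_1^2=4|g_0g_2|\,m_0m_2\}$$
the zeros are finite and simple, so locally they are Lipschitz functions
of $x$. Almost surely $\Gamma^g\setminus T$ is made of level sets
$\{m_i=\text{const}<1\}$. Thus $\Gamma^g$ lies in a finite union of
lines, cones and cylinders.

Put
$$t_0=1,\qquad t_1=e^{k(\tau+\beta)},\qquad t_2=e^{2k\tau},$$
so that $t_i$ is the largest of the three on $Z_i$. Define the weights
$$w_i(x,\zeta)=\frac{m_i^2t_i^2}{\sum_jm_j^2t_j^2},\qquad
\widehat w_i(\zeta)=\frac{t_i^2}{\sum_jt_j^2}.$$

\begin{lemma}\label{l:KR}
Let $\fq$ be a nonnegative Hermitian form on $\mathbb C^3$ and let
$h\ge0$ be a Borel function on $\Sp^2$. For almost every $x$,
$$\Ex\sum_lh(\zeta_l)\,\kappa(\zeta_l)\,\fq(\nabla\zeta_l)
=\frac1\pi\int_{\Sp^2}h\sum_{i<j}w_iw_j\,\fq(G_i-G_j)\,\omega.$$
\end{lemma}

\begin{proof}
Fix $x\notin T$ at which the $f_i$ are differentiable, and write
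$F=\sum_ig_ic_i$. Then $|c_i|=m_it_i$. At a simple zero,
$\nabla\zeta_l=-\nabla_xF/\partial_\zeta F$.

For fixed $g_1$ and $g_2$, the zeros are the solutions of
$g_0=\Phi(\zeta)$, where $\Phi=-(g_1c_1+g_2c_2)/f_0$. We have
$|\Phi'|=|\partial_\zeta F|/|f_0|$. Changing variables from $g_0$ to
$\zeta$ cancels the factor $|\partial_\zeta F|^{-2}$, and the left side
becomes
$$\int_{\Sp^2}h\;\Ex_{g_1,g_2}\Big[\frac{e^{-|\Phi|^2}}{\pi|f_0|^2}\,
\fq(\nabla_xF)\big|_{g_0=\Phi}\Big]\,\omega.$$
The fraction is the density of $F(x,\zeta)$ at $0$, given $g_1$ and
$g_2$. So the inner expectation equals
$$\frac1{\pi V}\,\Ex\big[\fq(\nabla_xF)\,\big|\,F=0\big],\qquad
V=\sum_i|c_i|^2.$$
Put $\overline G=\sum_iw_iG_i$. On $\{F=0\}$ we have
$\nabla_xF=\sum_ig_ic_i(G_i-\overline G)$. This Gaussian vector is
uncorrelated with $F$, hence independent of $F$. The conditional
expectation is therefore
$$V\sum_iw_i\,\fq(G_i-\overline G)=V\sum_{i<j}w_iw_j\,\fq(G_i-G_j).
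\qedhere$$
\end{proof}

\subsection{Energy Estimates}

We need three elementary integrals. First, for $i\ne j$ we have
$w_iw_j\le X/(1+X)^2$, where $X=m_i^2t_i^2/(m_j^2t_j^2)$ is a constant
multiple of $e^{2k(i-j)\tau}$. Since $\omega\le d\tau\,d\arg\zeta$,
\begin{equation}\label{e:w1}
\int_{\Sp^2}w_iw_j\,\omega\le\frac\pi k\qquad(x\notin T).
\end{equation}
Second, outside $Z_i$ we have $\widehat w_i\le e^{-2k\Delta}$, where
$\Delta$ is the distance to $Z_i$ in the variable $\tau$. Hence
\begin{equation}\label{e:w2}
\int_{\Sp^2\setminus Z_i}\widehat w_i\,\omega\le\frac{2\pi}k.
\end{equation}
Third, consider a cross-section of a tube $U_\sigma$ of $T_i$, that is, a
disc normal to $\sigma$. On it $m_j=1$ for $j\ne i$. So $w_i=X/(1+X)$,
where $X$ is now a constant multiple of $|z_\sigma|^2$, and
$w_i=\widehat w_i$ on the boundary circle. Therefore
\begin{equation}\label{e:w3}
\int_{\text{cross-section}}w_i(1-w_i)\,
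\frac{d^2z_\sigma}{|z_\sigma|^2}=\pi\widehat w_i.
\end{equation}

Put $\delta=k^{-1}N^2\log^2N=N^{-6}\log^2N$, and write $x'=(x_2,x_3)$.

\begin{lemma}\label{l:energy}
Almost surely $u^g\in W^{1,2}(B_3,\A_{2k}(\Sp^2))$, and
\begin{equation}\label{e:small}
\Ex\int_{B_3}q(u^g)+\Ex\int_{B_3\cap\{|x'|>\ell/4\}}E'(u^g)\le C\delta.
\end{equation}
For each fixed $p\in B_1\cap\{x_1=0\}$, as $N\to\infty$,
\begin{equation}\label{e:total}
\Ex\Dir(u^g;B_1(-p))\le8\pi\sqrt{1-|p|^2}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $0\le h\le1$, $\fq\le2|\cdot|^2$ and $0<\eta\le1$. In a tube
$U_\sigma$ of $T_i$, Lemma \ref{l:coef}(2) gives
$$\sum_{j<j'}w_jw_{j'}\,\fq(G_j-G_{j'})
\le(1+\eta)\,w_i(1-w_i)\frac{\fq(\nabla z_\sigma)}{|z_\sigma|^2}
+\frac{CR^2}\eta\sum_{j<j'}w_jw_{j'}.$$
Outside all the tubes, the same bound holds without the first term on the
right. For an open set $W\subset B_3$, let $\lambda_\sigma(W)$ be the
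length of the projection of $W\cap U_\sigma$ on $\sigma$. By Lemma
\ref{l:KR}, \eqref{e:w1} and \eqref{e:w3},
\begin{equation}\label{e:master}
\begin{split}
\Ex\int_W&\sum_lh(\zeta_l)\kappa(\zeta_l)\fq(\nabla\zeta_l)\\
&\le(1+\eta)\sum_i\sum_{\sigma\text{ in }T_i}
\fq(\nabla z_\sigma)\,\lambda_\sigma(W)\int_{\Sp^2}h\widehat w_i\,\omega
+\frac{C\delta}\eta.
\end{split}
\end{equation}
Note that $\sum_\sigma\lambda_\sigma(B_3)\le CN$.

Take $h=1$, $\fq=|\cdot|^2$ and $W=B_3$. This shows that $u^g$ almost
surely has finite energy off $\Gamma^g$. Almost every line parallel to a
coordinate axis misses the vertices and meets $\Gamma^g$ in finitely many
points. On almost every such line, $\xi\circ u^g$ is continuous, is
locally Lipschitz off a finite set, and has an integrable derivative. So
it is absolutely continuous there, and $u^g\in W^{1,2}$.

To estimate $q_j$, take $h=\mathbf 1_{Z_j}$, $\fq=\fq_j$ and $\eta=1$. The
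edges of $T_j$ contribute nothing, by \eqref{e:null}. The other edges
contribute at most $CN/k\le C\delta$, by \eqref{e:w2}.

To estimate $E'$, take $h=\mathbf 1_{Z_0\cup Z_2}$, $\fq=|\cdot|^2$ and
$\eta=1$. Inside $B_3$, the tubes of $T_0$ and $T_2$ lie in
$\{|x'|<\ell/4\}$, so they contribute nothing. The edges of $T_1$
contribute at most $CN/k$, again by \eqref{e:w2}. This proves
\eqref{e:small}.

For \eqref{e:total}, take $h=1$, $\fq=|\cdot|^2$, $\eta=1/N$ and
$W=B_1(-p)$. An edge of $T_i$ contributes at most
$2(1+\eta)(|Z_i|+2\pi/k)\lambda_\sigma(W)$. For $T_0$ and $T_2$ we have
$|Z_i|\le2\pi$, and the lengths add up to at most
$2\sqrt{1-|p|^2}+o(1)$. The edges of $T_1$ contribute at most
$CN(\theta+1/k)=o(1)$. Finally, $\delta/\eta=o(1)$.
\end{proof}

\subsection{Degrees at the Vertices}

\begin{lemma}\label{l:deg}
Almost surely $\nu_{u^g}=\sum_n(-1)^n\delta_{a_n}$ in $B_3$.
\end{lemma}

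\begin{proof}
By Lemma \ref{l:charge}, we only have to compute the degree at $a_n$.
Choose a small $r<\ell/4$ for which \eqref{e:flux} holds. The sphere
$\partial B_r(a_n)$ meets $T_0$ at a single point $x_0$, which lies on an
edge $\sigma$. The outer normal at $x_0$ is $(-1)^nd_0$.

Near $x_0$, the function $f_0$ is $z_\sigma$ times a smooth nonvanishing
function, and $f_1,f_2$ are smooth and nonvanishing. Regard $F=0$ as a
quadratic equation for $\zeta^k$. By the implicit function theorem it has
a smooth root $Y(x)$ with $Y(x_0)=0$ and $dY(x_0)=c\,dz_\sigma$, for some
complex $c\ne0$. The other root stays away from $0$ near $x_0$. On the
rest of the sphere both roots stay away from $0$, by compactness.

Hence every sufficiently small $\zeta\ne0$ is attained exactly once on
$\partial B_r(a_n)$, at the point where $Y=\zeta^k$. It is attained by a
smooth branch whose Jacobian has sign $(-1)^n$. Now apply \eqref{e:flux}
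with $h$ supported in a small punctured neighborhood of $\zeta=0$.
\end{proof}

\section{Locating the Singular Points}

We now prove Theorem \ref{t:main}. After a rotation,
$K=(P+\R e_1)\cap B_1$, where $P\subset B_1\cap\{x_1=0\}$ has $M$
elements. After a further rotation about $e_1$, the third coordinates of
the points of $P$ are distinct. We take $N$ so large that they differ by
more than $2\ell$. Let $\mathcal C$ be the closed $\ell/4$-neighborhood
of $P+\R e_1$, and put $\delta'=N^{-6}\log^3N$.

\subsection{Choice of the Boundary Data}

\begin{proposition}\label{p:u}
For $Q\ge2MN^8$ there is $u\in W^{1,2}(B_2,\A_Q(\Sp^2))$ such that
\begin{gather*}
\Dir(u;B_1)\le4\pi\Ha^1(K)+o(1),\qquad
\int_{B_1}q(u)+\int_{B_1\setminus\mathcal C}E'(u)\le C\delta',\\
\nu_u=\sum_{p\in P}\sum_n(-1)^n\delta_{p+a_n}\quad\text{in }B_2.
\end{gather*}
The term $o(1)$ tends to $0$ as $N\to\infty$ and does not depend on $Q$.
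\end{proposition}

\begin{proof}
Fix $y_0\in\Sp^2$ and put
$$u(x)=\sum_{p\in P}u^g(x-p)+(Q-2kM)[[y_0]].$$
The energy density, $q$, $E'$ and $\nu_u$ are all additive over the
summands. By Lemma \ref{l:energy}, the nonnegative random variable
$$\Dir(u;B_1)+\frac1{\delta'}\Big(\int_{B_1}q(u)
+\int_{B_1\setminus\mathcal C}E'(u)\Big)$$
has expectation at most $4\pi\Ha^1(K)+o(1)$, because $\delta/\delta'\to0$.
Choose $g$ so that this variable does not exceed its expectation and the
almost sure conclusions of Lemmas \ref{l:energy} and \ref{l:deg} hold.
\end{proof}

Let $v$ be any minimizer in $B_1$ with the trace of $u$, extended by $u$.
Then $\Dir(v;B_1)\le\Dir(u;B_1)$, which proves Theorem \ref{t:main}(1).
In particular, both energies are at most $C$. By Lemma \ref{l:calib},
\begin{equation}\label{e:qv}
\int_{B_1}q(v)\le C\delta'.
\end{equation}
In the rest of this section all integrals are over $B_1$, and $W_i$ and
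$\nu$ are as in Lemma \ref{l:calib}.

\subsection{Concentration near the Chords}

Choose a smooth function $\chi=\chi(x')$ with $0\le\chi\le1$ and
$|\nabla\chi|\le C/\ell$. We require $\chi=0$ on $\mathcal C$, and $\chi=1$
at distance at least $\ell/2$ from $P+\R e_1$.

\begin{lemma}\label{l:conc}
$\int\chi^2E'(v)\le CN^{-3/2}$.
\end{lemma}

\begin{proof}
Denote the integral by $I$, and put $X=J_0-J_2$. Let $X^\perp$ be the
component of $X$ normal to $e_1$. By \eqref{e:tilt},
$$X\cdot e_1\ge\tfrac12E'\cos\theta-C(qE')^{1/2},\qquad
|X^\perp|\le\theta E'+C(qE')^{1/2}.$$
Since $|Z_0|=|Z_2|$, the field $X(v)-X(u)$ is divergence free. It
vanishes outside $B_1$, so we may test it with $x_1\chi^2$. This gives
$$\int\chi^2X(v)\cdot e_1
=-2\int x_1\chi\,\nabla\chi\cdot X^\perp(v)
+\int\nabla(x_1\chi^2)\cdot X(u).$$
The last integrand vanishes on $\mathcal C$, and $|X(u)|\le E'(u)$. So the
last integral is at most $C\delta'/\ell$, by Proposition \ref{p:u}. For
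the other terms we use the Cauchy--Schwarz inequality, \eqref{e:qv} and
$\int E'(v)\le C$. We obtain
$$I\le\frac C\ell\big(\theta+\sqrt{\delta'}\big)I^{1/2}
+\frac{C\delta'}\ell.$$
Hence $I\le C(\theta^2+\delta')/\ell^2\le CN^{-3/2}$.
\end{proof}

\subsection{A Singular Point near Each Vertex}

Fix $p=(0,p_2,p_3)\in P$ and an integer $n$ with
$B_\ell(p+n\ell e_1)\subset B_1$. Choose smooth functions
$\psi=\psi(x_1,x_3)$ and $\phi=\phi(x_2)$, with values in $[0,1]$ and
gradients at most $C/\ell$, as follows.
\begin{itemize}
\item $\psi(n\ell,p_3)=1$, and $\psi$ is supported in
$\{|x_1-n\ell|<\ell/2,\ |x_3-p_3|<\ell/2\}$.
\item $\phi=1$ for $|x_2-p_2|\le\ell/2$, and $\phi=0$ for
$|x_2-p_2|\ge2\ell/3$.
\end{itemize}
Then $\psi\phi$ is supported in $B_\ell(p+n\ell e_1)$. The only atom of
$\nu_u$ in its support is $p+a_n$, so
\begin{equation}\label{e:nuu}
\nu_u(\psi\phi)=(-1)^n.
\end{equation}

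We estimate $\nu(\psi\phi)=\nu(\psi)-\nu(\psi(1-\phi))$, using a different
zone for each term.

For the first term we use the thin zone. Since $\nabla\psi$ is normal to
$d_1$, only the error term in \eqref{e:tilt} contributes. As
$|Z_1|\ge c\theta$, Proposition \ref{p:u} and \eqref{e:qv} give
$$|\nu(\psi)|=\Big|\int\nabla\psi\cdot W_1\Big|
\le\frac{C\sqrt{\delta'}}{\ell\theta}=CN^{-1/4}\log^{3/2}N.$$

For the second term we use the cap $Z_0$. We have $\chi=1$ on the support
of $\psi(1-\phi)$. By Lemma \ref{l:conc} and Proposition \ref{p:u},
$$|\nu(\psi(1-\phi))|=\Big|\int\nabla(\psi(1-\phi))\cdot W_0\Big|
\le\frac C\ell\int\chi^2\big(E'(v)+E'(u)\big)\le CN^{-1/2}.$$

So $|\nu(\psi\phi)|<1$ for all $N\ge N_0$, where $N_0$ does not depend on
$p$, $n$, $Q$ or $v$. Together with \eqref{e:nuu}, this gives
$(-1)^n\nu_v(\psi\phi)>0$. Since $\psi\phi\ge0$, it follows from
\eqref{e:atoms} that $B_\ell(p+n\ell e_1)$ contains a singular point of
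$v$ whose degree has sign $(-1)^n$.

A ball $B_{2\ell}(x)\subset B_1$ with $x\in K$ contains such a ball for an
even $n$, and another for an odd $n$. This completes the proof of Theorem
\ref{t:main}.\qed

\section{Estimates Independent of $Q$}

\begin{proof}[Proof of Theorem \ref{t:uniform}]
(1) Take a maximal subset of $\sing^*v\cap B_{1/2}$ whose points are at
mutual distance at least $2r$. Suppose it has $n$ points. The balls of
radius $r$ about them are disjoint and lie in $B_1$, so
$8\pi rn\le\Dir(v;B_1)$ by Lemma \ref{l:density}. The balls of radius $3r$
cover the neighborhood in question. Its volume is therefore at most
$36\pi r^3n\le\frac92r^2\Dir(v;B_1)$.

(2) We may assume that the lower limit is finite. Pass to a subsequence
that attains it and along which the measures $|Dv_j|^2dx$ converge weakly
to a measure $\mu$ on $\overline{B_1}$. The mass of $\mu$ is the lower
limit. By Lemma \ref{l:density},
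\begin{equation}\label{e:mu}
\mu(\overline{B_r(x)})\ge8\pi r=4\pi\cdot2r
\qquad(x\in K_\infty,\ r<1-|x|).
\end{equation}
The set $K_\infty$ is closed in $B_1$. The density comparison theorem
\cite[2.10.19(3)]{F} now gives $\mu\ge4\pi\Ha^1$ on the Borel subsets of
$K_\infty$.

(3) Let $K$ be a finite union of parallel chords. Take minimizers $v_j$
from Theorem \ref{t:main}, with $\epsilon\to0$ and $N\to\infty$. Then
$K\subset K_\infty$ and $\limsup\Dir(v_j;B_1)\le4\pi\Ha^1(K)$. By the
proof of (2), the energies converge to $4\pi\Ha^1(K)$ and $\mu$ is
concentrated on $K$. By \eqref{e:mu}, $K_\infty$ has no point outside
$K$.

Now let $K$ be the diameter along $e_1$, and fix $r\le1/2$. For large
$j$, the $r$-neighborhood of $\sing^*v_j\cap B_{1/2}$ contains the
cylinder $\{|x_1|<1/4,\ |x'|<r/2\}$, which has volume $\pi r^2/8$. The
energies are at most $9\pi$ for large $j$. This rules out every exponent
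$s>2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:count}]
Let $N$ be the integer part of $(Q/2)^{1/8}$. Apply Theorem \ref{t:main}
to a diameter, with $\epsilon/4$ in place of $\epsilon$, and call the
minimizer $\tilde v$. The ball $B_{1/4}$ contains at least $N/8-1$
disjoint balls of radius $2/N$ centered on the diameter. So for large $Q$,
$$\#(\sing\tilde v\cap B_{1/4})\ge N/4-2\ge Q^{1/8}/5.$$

There is a point of $\sing^*\tilde v$ in $B_{2/N}$. By Lemma
\ref{l:density}, $\Dir(\tilde v;B_{1/2})\ge4\pi-16\pi/N$. Hence
$\Dir(\tilde v;B_1\setminus B_{1/2})\le4\pi+\epsilon/3$ for large $Q$. We
can therefore choose $r\in(1/2,1)$ such that the trace of $\tilde v$ on
$\partial B_r$ is in $W^{1,2}$, with energy at most $8\pi+\epsilon$.

Put $v(x)=\tilde v(rx)$. The boundary energy is invariant under this
scaling, and $\Dir(v;B_1)\le\Dir(\tilde v;B_1)$ by Theorem \ref{t:mono}.
The singular points of $\tilde v$ in $B_{1/4}$ give singular points of
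$v$ in $B_{1/2}$. This proves the first statement.

For the second, take $\epsilon=1$ and consider $(x,y)\mapsto\tilde v(x)$
on the unit ball of $\R^3\times\R^{m-3}$. This map is Dirichlet
minimizing, because almost every slice $\{y=\text{const}\}$ of a
competitor is a competitor for $\tilde v$. Its energy is at most
$\Lambda(m)$. Its singular set contains at least $Q^{1/8}/5$ parallel
$(m-3)$-dimensional discs, all meeting the ball of radius $1/4$. Now let
$r\to0$ in Theorem \ref{t:known}(2).
\end{proof}

\section{Stationary Maps}

A map is \emph{stationary} if it satisfies the inner and the outer
variation identities \cite[(1.3), (1.4)]{HSV}. The inner identity says
that the tensor
$$|Dv|^2\,\mathrm{Id}-2\sum_lDv_l^TDv_l$$
is divergence free. The outer identity is the weak harmonic map equation,
tested with fields $Y(x,v_l(x))$ and summed over $l$. Both identities are
additive over the sheets, so a sum of stationary maps is stationary.

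\begin{lemma}\label{l:cone}
For every integer $k\ge1$ there is a stationary map
$u_k:\R^3\to\A_{4k}(\Sp^1)$, homogeneous of degree zero, with
$\sing u_k=\{0\}$ and $\Dir(u_k;B_r)=4\pi^2r/k$.
\end{lemma}

\begin{proof}
Let $\wp$ be the Weierstrass function of the lattice
$\mathbb Z+\I\mathbb Z$. The function $\wp^2$ has degree $4$ on the square
torus and is invariant under $z\mapsto\I z$. By Hersch's lemma \cite{He},
we can compose it with a conformal map onto $\Sp^2$ to get a map $\Pi$
with
$$\int_{[0,1]^2}\Pi\,d^2z=0\in\R^3.$$
On the torus $\mathbb T=\mathbb C/(k\mathbb Z+\I\mathbb Z)$, the map $\Pi$
has degree $4k$. The map $f(z)=\exp(2\pi\I\operatorname{Re}z/k)$ is
harmonic from $\mathbb T$ to $\Sp^1$, with energy $4\pi^2/k$. Define
$$u_k(x)=\sum_{z\in\mathbb T,\ \Pi(z)=x/|x|}[[f(z)]],$$
counting multiplicities.

This map is continuous off the origin and smooth off finitely many rays.
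By conformal invariance, its energy in $B_r$ is $4\pi^2r/k$. So it is in
$W^{1,2}_{loc}$, by the argument with lines used in Lemma
\ref{l:energy}. It is homogeneous and not constant, so it is
discontinuous at the origin.

On each sphere $|x|=r$, the outer identity is the weak harmonic map
equation for $f$ on $\mathbb T$, tested with $Y(r\Pi(z),f(z))$. It
therefore holds.

It remains to check the inner identity. Up to translations, the local
inverses of $\Pi$ are $z$, $\I z$, $-z$ and $-\I z$, each taken $k$ times.
So the sum over the sheets of $(d\operatorname{Re}z_l)^2$ equals
$2k|dz|^2$, which is conformal to the round metric. With
$\mathbf n=x/|x|$, the tensor above is therefore
$|Du_k|^2\,\mathbf n\otimes\mathbf n$. Write $|Du_k|^2=e(\mathbf n)/|x|^2$.
For $X\in C_c^\infty(\R^3,\R^3)$, integration along rays gives
\begin{equation*}
\begin{split}
\int|Du_k|^2\,\mathbf n\cdot\partial_rX
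&=-X(0)\cdot\int_{\Sp^2}e(\mathbf n)\,\mathbf n\,d\Ha^2\\
&=-\frac{4\pi^2}{k^2}\,X(0)\cdot\int_{\mathbb T}\Pi\,d^2z=0.\qedhere
\end{split}
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:stat}]
Regard $\Sp^1$ as a great circle in $\Sp^{n-1}$; the maps $u_k$ remain
stationary. Choose $k>8\pi^2\#F/\epsilon$ and a point
$y_0\in\Sp^{n-1}$. For $Q\ge4k\#F$ put
$$v(x)=\sum_{a\in F}u_k(x-a)+(Q-4k\#F)[[y_0]].$$
This map is stationary. Since $B_1\subset B_2(a)$ for each $a\in F$, its
energy in $B_1$ is at most $8\pi^2\#F/k<\epsilon$. It is continuous off
$F$. At each point of $F$ exactly one summand is discontinuous, so $v$ is
discontinuous there.
\end{proof}

\end{document}
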